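# On the Circuit Complexity of Polynomial Root Finding: Arbitrary Degree in Constant Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximating the roots of a polynomial is a basic task of numerical and algebraic computation, yet its parallel complexity has been only partly understood. Neff placed it in $\mathsf{NC}$, and Jeřábek placed it in uniform $\mathsf{TC}^0$ when the degree is fixed. We remove the restriction on the degree. All complex roots of a polynomial with Gaussian rational coefficients can be approximated to any requested number of bits, with exact multiplicities, by $\mathsf{DLOGTIME}$-uniform threshold circuits of constant depth and polynomial size. The proof treats the unknown roots as the tokens of a two-layer attention network that sorts them. With rational kernels, the network can be evaluated from the moments of its tokens, and the coefficients supply these moments. As consequences, real root isolation and the theory of the reals in a fixed number of variables are in uniform $\mathsf{TC}^0$, and approximating the eigenvalues of an integer matrix is equivalent to computing determinants.

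## 1 Introduction

Polynomial root finding underlies eigenvalue computation, stability analysis, and decision procedures for real geometry. Its sequential cost is well understood through the work of Schönhage [Sch82] and Pan [Pan02]. The parallel problem is harder to pin down, because roots can form clusters within clusters at exponentially different scales. Ben-Or, Feig, Kozen and Tiwari [BFKT88] gave an $\mathsf{NC}$ algorithm for polynomials with only real roots, and Neff [Nef94] gave one for all polynomials.

Much of elementary arithmetic is now known to need only constant depth. Division and iterated multiplication are in uniform $\mathsf{TC}^0$ [HAB02], and Jeřábek [Jer12] proved the same for root finding in each fixed degree. His theorem leaves unbounded degree open. To our knowledge, that case was not known to be in $\mathsf{NC}^1$ or in logarithmic space, even when all roots are real. This leads to the question:

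> *Can threshold circuits of constant depth find the roots of polynomials of arbitrary degree?*

We show that they can. The approach has parallels with the analysis of the FlowAR generative model by Cao et al. [CGK+25]. They place the model in $\mathsf{TC}^0$ by treating a constant number of modules one at a time. They then accelerate it by replacing attention with the low-rank polynomial approximation of [AS23] and following the error through the layers.

A layer with a polynomial kernel reads its keys only through their moments. In [CGK+25] this saves time. Here it lets us run a layer *whose tokens are unknown*. Our tokens are the roots, whose moments are easy to obtain from the coefficients. The first layer compares every root with every other root and computes its rank. The second layer attends to the root of a prescribed rank and returns its value. To resolve exponentially small gaps we use rational kernels, and we show that moments still suffice to evaluate them.

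Our contributions are as follows.

- **Circuit Complexity Bound:** All roots of a polynomial of arbitrary degree can be approximated in $\mathsf{DLOGTIME}$-uniform $\mathsf{TC}^0$. The class is optimal. (Theorem 5.9)
- **Real Algebraic Decision Problems:** Real root counting and isolation are in uniform $\mathsf{TC}^0$. So is deciding sentences over the reals with a fixed number of variables and any quantifier pattern. (Corollary 6.1, Theorem 6.2)
- **Matrices and Succinct Polynomials:** Eigenvalue approximation is equivalent to the determinant. The real roots of a polynomial given by an arithmetic circuit can be counted in the counting hierarchy. (Corollaries 6.3 and 6.4)

**Roadmap.** Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 evaluates attention over hidden tokens. Section 5 builds the network and proves the main theorem. Section 6 gives the consequences, and Section 7 concludes.

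## 2 Related Work

**Parallel root finding.** The algorithms of [BFKT88, Nef94, NR96, Pan02] split the root set recursively and take polylogarithmic parallel time. Jeřábek [Jer12] instead inverts a polynomial of fixed degree by power series. Ben-Or, Kozen and Reif [BKR86] placed the theory of the reals in fixed dimension in $\mathsf{NC}$.

**Constant-depth algebra.** Andrews and Wigderson [AW24] used Newton's identities to compute resultants, and other symmetric functions of the roots, by constant-depth arithmetic circuits. Section 4 is a uniform Boolean version of their technique, and we claim no novelty for it. Recent work places Hilbert's Nullstellensatz and related problems in the counting hierarchy $\mathsf{CH}$ [AGS26, AGOS26]. The same has been shown for the existential theory of the reals [Mei26, Ope26], and for existential–universal sentences with polynomials given by circuits [Ope26]. We do not use these theorems.

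**Rational approximation and sorting.** Our comparison kernel is Newman's approximation to the sign function [New64], with dyadic nodes as in Beigel, Reingold and Spielman [BRS95]. Splitting a spectrum along one line with a sign function is classical [Rob80], as is sorting by counting comparisons [MP75]. The new step is to apply the sign kernel to all differences of the unknown roots, inside a symmetric function. This singles out each root without first locating it.

## 3 Preliminary

Section 3.1 gives the notation, Section 3.2 the circuit class, and Section 3.3 the arithmetic we need.

### 3.1 Notations

Let $\mathbb K=\mathbb Q(i)$. An element of $\mathbb K$ is stored as $(a+bi)/c$ with binary integers $a,b,c$. Fractions are never reduced. Polynomials have a bounded number of variables and are stored densely. Roots are listed with multiplicity unless we call them distinct.

We write $\|g\|_1$ for the sum of the moduli of the coefficients of $g$. This norm is submultiplicative. We also use Cauchy's bound: if $a_n\ne0$, every root of $\sum_{k\le n}a_ky^k$ has modulus at most $1+\max_{k<n}|a_k/a_n|$.

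### 3.2 Circuit Complexity Class

**Definition 3.1 (Uniform $\mathsf{TC}^0$).** A function is in $\mathsf{TC}^0$ if it is computed by a $\mathsf{DLOGTIME}$-uniform family of constant-depth, polynomial-size circuits with NOT gates and unbounded fan-in AND, OR and MAJORITY gates.

We use the standard closure properties. Such functions can be composed a constant number of times and applied in parallel to polynomially many arguments. Lists can be counted, filtered and sorted. Every $\mathsf{TC}^0$ function is computable in $\mathsf{NC}^1$, and hence in logarithmic space.

### 3.3 Circuit Complexity for Exact Arithmetic

**Lemma 3.2 (Integer arithmetic, [HAB02]).** Comparison, division with remainder, and the sum and product of a list of binary integers are in $\mathsf{TC}^0$.

The following consequence is standard.

**Lemma 3.3 (Polynomial arithmetic).** For a fixed number of variables, the sum and product of a list of polynomials over $\mathbb K$ are in $\mathsf{TC}^0$. So are powers with unary exponents, evaluation, and substitution.

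*Proof.* Use the product of all denominators as a common denominator. Sums then reduce to Lemma 3.2.

For products, treat $i$ as one more variable, so that the factors lie in $\mathbb Z[x_1,\dots,x_r]$. Choose $d$ larger than the sum of their total degrees, and $B$ with $2^{B-1}$ larger than the product of their norms. Substitute $x_l=2^{Bd^{l-1}}$ and multiply the resulting integers, which have polynomially many bits. After we add $2^{B-1}\sum_{k<d^r}2^{Bk}$, the digits in base $2^B$ are the coefficients of the product, each increased by $2^{B-1}$. Finally, apply $i^2=-1$.

The other operations are sums of products. ∎

## 4 Complexity of Attention over Hidden Tokens

In this section $x$ is a tuple of boundedly many variables, possibly empty. The input includes a polynomial $f\in\mathbb K[x,y]$ that is monic of degree $n\ge1$ in $y$. For a complex value of $x$, the roots of $f(x,\cdot)$ are $\alpha_1,\dots,\alpha_n$. To *compute* an expression in these roots means to output a polynomial in $\mathbb K[x]$ that equals it for every complex $x$. All computations here are exact.

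### 4.1 Computing Moments in $\mathsf{TC}^0$

**Lemma 4.1 (Moments).** Given $f$ and a unary integer $d$, the moments $s_k=\sum_j\alpha_j^k$ for $0\le k\le d$ can be computed in $\mathsf{TC}^0$.

*Proof.* We have $s_0=n$. Put $F=t^nf(x,1/t)=\prod_j(1-\alpha_jt)$. As power series in $t$,
$$\sum_{k\ge1}s_kt^k=-\frac{t\,\partial_tF}{F}\equiv-t\,\partial_tF\cdot\sum_{l=0}^d(1-F)^l\pmod{t^{d+1}},$$
because $t$ divides $1-F$. Lemma 3.3 computes the right-hand side. ∎

### 4.2 Computing Polynomial Attention in $\mathsf{TC}^0$

The next lemma is the low-rank factorization behind fast attention.

**Lemma 4.2 (Polynomial kernels).** Given $f$ and $g\in\mathbb K[x,y]$, the sum $\sum_jg(x,\alpha_j)$ can be computed in $\mathsf{TC}^0$.

*Proof.* Write $g=\sum_kg_k(x)y^k$. The sum equals $\sum_kg_k(x)s_k$. ∎

### 4.3 Computing Products over Tokens in $\mathsf{TC}^0$

**Lemma 4.3 (Products).** Given $f$ and $g\in\mathbb K[x,y]$, the product $\prod_jg(x,\alpha_j)$ can be computed in $\mathsf{TC}^0$.

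*Proof.* Apply Lemma 4.2 to $g,g^2,\dots,g^n$ in parallel, and form
$$G=\sum_{k=1}^n\frac{(-1)^{k-1}t^k}{k}\sum_jg(x,\alpha_j)^k .$$
Modulo $t^{n+1}$, this is the formal logarithm of $\prod_j(1+t\,g(x,\alpha_j))$. The desired product is therefore the coefficient of $t^n$ in $\sum_{l=0}^nG^l/l!$. Lemma 3.3 computes it. ∎

### 4.4 Computing Rational Attention in $\mathsf{TC}^0$

**Definition 4.4 (Rational attention layer).** For $p,q\in\mathbb K[x,y]$, let $\mathsf{RAttn}_f(p,q)$ be the pair of polynomials
$$N(x)=\sum_jp(x,\alpha_j)\prod_{l\ne j}q(x,\alpha_l),\qquad D(x)=\prod_jq(x,\alpha_j).$$
Wherever $D(x)\neq0$, we have
$$\frac{N(x)}{D(x)}=\sum_j\frac{p(x,\alpha_j)}{q(x,\alpha_j)} .$$

**Lemma 4.5 (Rational kernels).** The map $(f,p,q)\mapsto\mathsf{RAttn}_f(p,q)$ is in $\mathsf{TC}^0$.

*Proof.* Apply Lemma 4.3 to $q+up$, where $u$ is a new variable. The coefficients of $u^0$ and $u^1$ are $D$ and $N$. ∎

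## 5 Root Finding in Constant Depth

Section 5.1 fixes the parameters, and Section 5.2 constructs the kernels. Section 5.3 defines the network, whose error is bounded in Section 5.4. Section 5.5 shows how to recognize a correct output. Section 5.6 combines these results.

### 5.1 Parameters and Separating Directions

Until Section 5.6, $f=\sum_ka_ky^k\in\mathbb Z[i][y]$ is monic of degree $n\geq1$, with roots $\alpha_1,\dots,\alpha_n$. The requested precision $b\ge1$ is given in unary.

**Definition 5.1 (Parameters).** Let $\tau$ be two more than the largest bit length of the real and imaginary parts of the $a_k$. Define:

- **Root bound:** $R=2^\tau$. By Cauchy's bound, $|\alpha_j|\le R$.
- **Separation:** $\Delta=(2R)^{-n^2}$.
- **Output radius:** $\rho=2^{-b-2}\Delta$.
- **Test tolerance:** $\theta=\rho^n(4R)^{-n}$.
- **Working error:** $\varepsilon=\theta\,(16R)^{-n}$.
- **Kernel parameters:** $\kappa=1/(10n^4)$, $L=n^2(\tau+2)$, and $M=40n^4(\log_2(1/\varepsilon)+n+2)$.

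The number $\log_2(1/\varepsilon)$ is an integer of size $O(nb+n^3\tau)$. Hence $L$ and $M$ are polynomially bounded in the input length. Since $8nR\le(16R)^n/2$, we also have
$$8nR\varepsilon<\tfrac12. \tag{1}$$

**Lemma 5.2 (Root separation).** Distinct roots of $f$ are at distance at least $\Delta$.

*Proof.* The polynomial $\prod_{j,k}(t+\alpha_j-\alpha_k)$ is symmetric in the roots, so its coefficients lie in $\mathbb Z[i]$. Its lowest nonzero coefficient is the product of all nonzero differences $\alpha_j-\alpha_k$. This product therefore has modulus at least $1$. It has fewer than $n^2$ factors, each of modulus at most $2R$. ∎

We will order the roots by projecting them onto a line. Put $w_h=1+ih$ for $h=0,\dots,n^2$, so that $1\le|w_h|\le2n^2$. Call such a number $w$ *good* if
$$|\mathrm{Re}(w(\alpha_j-\alpha_k))|\ge\kappa\,|w(\alpha_j-\alpha_k)|\qquad\text{for all }j,k .$$

**Lemma 5.3 (Existence of a good direction).** At least one $w_h$ is good.

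*Proof.* Say that $z=u+iv\ne0$ *blocks* $h$ if $|\mathrm{Re}(w_hz)|=|u-hv|<|z|/(5n^2)$. Suppose $z$ blocks two different indices. Subtracting gives $|v|<2|z|/(5n^2)$, and then $|u|<(1+2n^2)|z|/(5n^2)$. Hence
$$|z|\le|u|+|v|<\frac{3+2n^2}{5n^2}|z|\le|z|,$$
which is impossible.

There are fewer than $n^2$ nonzero differences of roots, so some $h$ is blocked by none of them. For this $h$, every difference $z$ satisfies $|\mathrm{Re}(w_hz)|\ge|z|/(5n^2)\ge\kappa|w_hz|$. ∎

### 5.2 Approximate Comparison and Selection

A difference of roots may be exponentially small. In a good direction, however, its angle with the imaginary axis is at least inverse polynomial. The next kernel needs only this angular margin and one factor for each dyadic scale. Define
$$U(z)=\prod_{l=-L}^{L}(2^l+z)^M,\qquad S(z)=\frac{U(z)-U(-z)}{U(z)+U(-z)} .$$

**Lemma 5.4 (Comparison kernel).** Suppose that $z=0$, or that $2^{-L}\le|z|\le2^L$ and $|\mathrm{Re}\,z|\ge\kappa|z|$. Then $U(z)+U(-z)\ne0$ and
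$$|S(z)-\mathrm{sgn}(\mathrm{Re}\,z)|\le\varepsilon/n .$$

*Proof.* At $z=0$ the denominator is $2$ and $S(0)=0$. Since $S$ is odd and its denominator is even, we may now assume $\mathrm{Re}\,z>0$. Then $U(z)\ne0$, and for every $c>0$,
$$\left|\frac{c-z}{c+z}\right|^2=1-\frac{4c\,\mathrm{Re}\,z}{|c+z|^2}\le1 .$$
Choose $c=2^l$ with $-L\le l\le L$ and $c\le|z|\le2c$. Then $|c+z|\le2|z|$, so the displayed quantity is at most $1-\kappa c/|z|\le1-\kappa/2$. Thus $\beta=U(-z)/U(z)$ satisfies
$$|\beta|\le(1-\kappa/2)^{M/2}\le2^{-\kappa M/4}=\varepsilon\,2^{-n-2}\le\frac{\varepsilon}{4n}.$$
The denominator $U(z)(1+\beta)$ is therefore nonzero, and $|S(z)-1|=2|\beta|/|1+\beta|\le4|\beta|\le\varepsilon/n$. ∎

The second kernel tests whether an approximate integer is zero. Define $E(u)=\varepsilon/(\varepsilon+u^2)$.

**Lemma 5.5 (Selection kernel).** Let $k\in\mathbb Z$ and $u\in\mathbb C$ satisfy $|u-k|\le\varepsilon$. Then $\varepsilon+u^2\ne0$ and $|E(u)-\mathbf 1[k=0]|\le8\varepsilon$.

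*Proof.* By (1), $\varepsilon<1/8$. If $k=0$, then $|\varepsilon+u^2|\ge\varepsilon/2$, so $|E(u)-1|=|u|^2/|\varepsilon+u^2|\le2\varepsilon$. If $k\ne0$, then $|u|\ge1/2$, so $|\varepsilon+u^2|\ge1/8$. ∎

### 5.3 Root-Finding Architecture

**Definition 5.6 (Root-finding network).** Given $f$, $b$ and a direction $w=w_h$, the network performs three steps.

- **Ranking layer.** With $z=w(x-y)$, compute
$$(N,D)=\mathsf{RAttn}_f\big(U(z)-U(-z),\ U(z)+U(-z)\big).$$
Thus $A(x):=N(x)/D(x)=\sum_jS(w(x-\alpha_j))$ wherever $D(x)\ne0$.

- **Selection layer.** For each integer $r\in[-n,n]$, put
$$p(y)=\varepsilon D(y)^2,\qquad q_r(y)=\varepsilon D(y)^2+(N(y)-rD(y))^2 .$$
Use $\mathsf{RAttn}_f(p,q_r)$ and $\mathsf{RAttn}_f(yp,q_r)$ to compute the numbers
$$\mu_r=\sum_j\frac{p(\alpha_j)}{q_r(\alpha_j)},\qquad \nu_r=\sum_j\alpha_j\frac{p(\alpha_j)}{q_r(\alpha_j)} .$$
If a returned denominator is zero, report failure.

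- **Output layer.** Put $m_r=\lfloor\mathrm{Re}\,\mu_r+1/2\rfloor$. Report failure unless all $m_r\ge0$ and $\sum_rm_r=n$. Otherwise, output the list that contains $m_r$ copies of $\nu_r/m_r$ for each $r$ with $m_r>0$.

The network never evaluates $A$ at an individual root. It passes $A$ to the second layer as a rational function.

### 5.4 Error Propagation Analysis

**Lemma 5.7 (Error of the network).** If $w$ is good, the network does not fail. Its output can be ordered as $z_1,\dots,z_n$ so that $|z_j-\alpha_j|\le8nR\varepsilon$ for all $j$.

*Proof.* **Step 1: Exact ranks.** For a root $\alpha$, define
$$\mathrm{rk}(\alpha)=\sum_j\mathrm{sgn}\,\mathrm{Re}(w(\alpha-\alpha_j))\in\{-n,\dots,n\}.$$
Let $\alpha\ne\alpha'$ be roots. Since $w$ is good, their projections differ, say $\mathrm{Re}(w\alpha)<\mathrm{Re}(w\alpha')$. Replacing $\alpha$ by $\alpha'$ decreases no term of the sum, and it increases every term with $\alpha_j=\alpha$. So distinct roots have distinct ranks.

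**Step 2: Ranking layer.** By Lemma 5.2, each nonzero number $w(\alpha_k-\alpha_j)$ has modulus between $\Delta\ge2^{-L}$ and $4n^2R\le2^L$. Since $w$ is good, Lemma 5.4 applies to all these numbers, and it also applies to zero. Hence, for every $k$,
$$D(\alpha_k)\ne0,\qquad|A(\alpha_k)-\mathrm{rk}(\alpha_k)|\le\varepsilon .$$

**Step 3: Selection layer.** We have $q_r(\alpha_j)=D(\alpha_j)^2\big(\varepsilon+(A(\alpha_j)-r)^2\big)$. By Step 2 and Lemma 5.5, this is nonzero, and
$$\frac{p(\alpha_j)}{q_r(\alpha_j)}=E(A(\alpha_j)-r)$$
is within $8\varepsilon$ of $\mathbf 1[\mathrm{rk}(\alpha_j)=r]$.

**Step 4: Output layer.** Let $c_r$ be the number of indices $j$ with $\mathrm{rk}(\alpha_j)=r$. Step 3 and (1) give $|\mu_r-c_r|\le8n\varepsilon<1/2$. Thus $m_r=c_r$, and the network does not fail. If $c_r>0$, then by Step 1 exactly one distinct root $\alpha$ has rank $r$, and its multiplicity is $c_r$. Step 3 gives $|\nu_r-c_r\alpha|\le8nR\varepsilon$. Dividing by $c_r\ge1$ completes the proof. ∎

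### 5.5 Verifying a Candidate

We do not know in advance which direction is good, so we test the outputs. A list $z_1,\dots,z_n$ *passes* if every coefficient of $f-\prod_j(y-z_j)$ has modulus at most $\theta$.

**Lemma 5.8 (Correctness of the test).**

- **Part 1.** The output for a good direction passes.
- **Part 2.** Every list that passes can be ordered so that $|z_j-\alpha_j|<\rho$ for all $j$.

*Proof.* Write $g=\prod_j(y-z_j)$.

**Part 1.** Order the list as in Lemma 5.7. By (1), each factor $y-z_j$ or $y-\alpha_j$ has norm at most $R+2\le4R$. Replacing one factor at a time gives
$$\|f-g\|_1\le n\cdot8nR\varepsilon\cdot(4R)^{n-1}=2n^2\,4^{-n}\,\theta\le\theta .$$

**Part 2.** Let $\alpha$ be a root of $f$, and let $|y-\alpha|=\rho$. Since $\rho\le\Delta/4$, every root is at distance at least $\rho$ from $y$. Hence $|f(y)|\ge\rho^n$. Also $|y|\le2R$ and $\deg(f-g)<n$, so
$$|f(y)-g(y)|\le\theta\,n(2R)^{n-1}<\theta\,(4R)^n=\rho^n .$$
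By Rouché's theorem, the number of $z_j$ in the open disc of radius $\rho$ about $\alpha$ equals the multiplicity of $\alpha$. The discs about distinct roots are disjoint, and the multiplicities sum to $n$. This gives the ordering. ∎

### 5.6 Circuit Complexity Bound for Root Finding

**Theorem 5.9 (Root finding in $\mathsf{TC}^0$).** There is a function in $\mathsf{DLOGTIME}$-uniform $\mathsf{TC}^0$ with the following behavior.

- **Input:** a nonconstant $f\in\mathbb Q(i)[y]$ of any degree, given by its coefficients in binary, and an integer $b\geq1$ in unary.
- **Output:** one pair $(z,m)\in\mathbb Q(i)\times\mathbb N$ for each distinct root $\alpha$ of $f$, where $|z-\alpha|<2^{-b}$ and $m$ is the multiplicity of $\alpha$.

*Proof.* Clear denominators, so that $f\in\mathbb Z[i][y]$ has degree $n$ and leading coefficient $a_n$. The polynomial $a_n^{n-1}f(y/a_n)$ is monic over $\mathbb Z[i]$, and its roots are those of $f$ multiplied by $a_n$. Since $|a_n|\ge1$, dividing approximations by $a_n$ does not increase their error. We may therefore assume that $f$ is monic over $\mathbb Z[i]$.

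Run the network for all $n^2+1$ directions in parallel, and keep the first output that passes. One exists by Lemma 5.3 and Part 1 of Lemma 5.8. By Part 2, it approximates the roots with error less than $\rho<2^{-b}$.

Two entries that approximate the same root are at distance less than $2\rho\le\Delta/2$. Two entries that approximate different roots are at distance more than $\Delta-2\rho\ge\Delta/2$. Pairwise comparisons thus group the entries by root. Output the first entry and the size of each group.

It remains to bound the circuit. The parameters, and the polynomial $U$ of degree $(2L+1)M$, are computed by Lemmas 3.2 and 3.3. The ranking layer is one application of Lemma 4.5. The selection layer consists of polynomial arithmetic followed by $2(2n+1)$ parallel applications of Lemma 4.5. The output layer, the test and the grouping use Lemmas 3.2 and 3.3, with moduli compared through their squares. The algorithm is a composition of a fixed number of $\mathsf{TC}^0$ functions, and this number does not depend on $n$, $\tau$ or $b$. ∎

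**Remark 5.10 (Optimality).** For positive integers $a,c$, any approximation to the root of $2ay-(2c+1)$ with error below $1/(2a)$ has a real part with floor $\lfloor c/a\rfloor$. Division is complete for $\mathsf{TC}^0$ under $\mathsf{AC}^0$ Turing reductions [HAB02]. So root finding is complete for $\mathsf{TC}^0$ as well.

## 6 Consequences

### 6.1 Real Roots and the Theory of the Reals

**Corollary 6.1 (Real roots).** The distinct real roots of a nonconstant $f\in\mathbb Q[y]$ can be counted, listed in increasing order, isolated by disjoint intervals, and approximated to $b$ bits in $\mathsf{TC}^0$.

*Proof.* The normalization in Theorem 5.9, together with Lemma 5.2, gives a computable lower bound $\delta=2^{-\mathrm{poly}}$ on the distance between distinct roots. A nonreal root has imaginary part of modulus at least $\delta/2$, because its conjugate is also a root.

Approximate all roots with error below $\min(2^{-b},\delta/4)$. A root is real exactly when its approximation $z$ satisfies $|\mathrm{Im}\,z|<\delta/4$. For these $z$, the intervals of radius $\delta/4$ about $\mathrm{Re}\,z$ are disjoint and contain the corresponding roots. Sorting the intervals gives the order. ∎

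The next theorem improves the $\mathsf{NC}$ bound of [BKR86]. It is proved in Appendix A.

**Theorem 6.2 (Fixed number of variables).** Fix $k$. The truth over $\mathbb R$ of a sentence
$$Q_1x_1\cdots Q_kx_k\ \Phi(x_1,\dots,x_k),\qquad Q_j\in\{\exists,\forall\},$$
can be decided in $\mathsf{TC}^0$. Here $\Phi$ is a DNF or CNF of sign conditions on densely given integer polynomials. The number, degrees and coefficients of these polynomials are unrestricted.

For example, Hurwitz stability of $f$ states that $f(x_1+ix_2)=0$ implies $x_1<0$. It is therefore decidable in $\mathsf{TC}^0$.

### 6.2 Eigenvalues

**Corollary 6.3 (Eigenvalues).** Approximating all eigenvalues of an integer matrix to $b$ bits, with $b$ in unary, is equivalent to computing integer determinants under $\mathsf{TC}^0$ Turing reductions. In particular, it is in logspace-uniform $\mathsf{NC}^2$, with no assumption of symmetry, diagonalizability or spectral gap.

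*Proof.* Let $X$ be an $n\times n$ integer matrix. Lagrange interpolation and Lemma 3.3 recover its characteristic polynomial from the numbers $\det(kI-X)$, $0\le k\le n$. Theorem 5.9 then gives the eigenvalues. Determinants are in $\mathsf{NC}^2$ [Ber84].

Conversely, the eigenvalues have modulus at most $H=n\max_{j,k}|X_{jk}|$. If each is approximated within $1/(4n(H+1)^n)$, the product of the approximations is within $1/4$ of $\det X$. Rounding gives $\det X$. ∎

### 6.3 Polynomials of Exponential Degree

We use two facts from [ABKM09]. First, a specified bit of an integer given by a division-free straight-line program can be computed in $\mathsf{CH}$. Second, if the bits of an exponentially long string can be computed in $\mathsf{CH}$, so can the bits of its image under a uniform $\mathsf{TC}^0$ function. The second fact is the simulation used there to prove the first; see also [AGOS26].

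**Corollary 6.4 (Succinct real root counting).** Suppose a nonzero $f\in\mathbb Z[y]$ is given by a division-free arithmetic circuit with constants $0,\pm1$. The number of distinct real roots of $f$ can be computed in polynomial time with an oracle in $\mathsf{CH}$.

*Proof.* If the circuit has $s$ gates, then $\deg f\le2^s$ and $\|f\|_1\le2^{2^s}$. Put $B=2^{s+2}$. The integer
$$f(2^B)+2^{B-1}\prod_{l=0}^{s}\big(1+2^{B2^l}\big)$$
has a straight-line program of polynomial size. Its digits in base $2^B$ are the coefficients of $f$, each increased by $2^{B-1}$. By Corollary 6.1, a $\mathsf{TC}^0$ function maps $s$ and this integer to the number of distinct real roots. That number has at most $s+1$ bits, and the two facts compute each of them. ∎

## 7 Conclusion

We have shown that root finding in arbitrary degree is complete for uniform $\mathsf{TC}^0$. Two attention layers sort the roots, and both can be evaluated from moments alone. Nested clusters add no depth, because one rational kernel compares each pair of roots at its own scale.

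The size of our circuits is a polynomial of high degree, so the construction does not compete with [Pan02] in total work. Whether constant depth and nearly optimal work can be achieved together remains open.

## References

- [ABKM09] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, P. B. Miltersen. On the complexity of numerical analysis. *SIAM J. Comput.* 38, 2009.
- [AGOS26] R. Andrews, A. Garg, R. Oliveira, É. Schost. Some algebraic and geometric computations in CH via Chow forms. arXiv:2611.05289.
- [AGS26] R. Andrews, A. Garg, É. Schost. Hilbert's Nullstellensatz is in the counting hierarchy. arXiv:2602.17904.
- [AS23] J. Alman, Z. Song. Fast attention requires bounded entries. *NeurIPS*, 2023.
- [AW24] R. Andrews, A. Wigderson. Constant-depth arithmetic circuits for linear algebra problems. *FOCS*, 2024.
- [Ber84] S. J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Inform. Process. Lett.* 18, 1984.
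- [BFKT88] M. Ben-Or, E. Feig, D. Kozen, P. Tiwari. A fast parallel algorithm for determining all roots of a polynomial with real roots. *SIAM J. Comput.* 17, 1988.
- [BKR86] M. Ben-Or, D. Kozen, J. Reif. The complexity of elementary algebra and geometry. *J. Comput. Syst. Sci.* 32, 1986.
- [BRS95] R. Beigel, N. Reingold, D. Spielman. PP is closed under intersection. *J. Comput. Syst. Sci.* 50, 1995.
- [CGK+25] Y. Cao, C. Gong, Y. Ke, X. Li, Y. Liang, Z. Sha, Z. Shi, Z. Song. On computational limits of FlowAR models: expressivity and efficiency. arXiv preprint, 2025.
- [Col75] G. E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. *LNCS* 33, 1975.
- [HAB02] W. Hesse, E. Allender, D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *J. Comput. Syst. Sci.* 65, 2002.
- [Jer12] E. Jeřábek. Root finding with threshold circuits. *Theoret. Comput. Sci.* 462, 2012.
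- [Mei26] A. Meiburg. $\exists\mathbb R\subseteq\mathsf{CH}$. arXiv:2610.10514.
- [MP75] D. E. Muller, F. P. Preparata. Bounds to complexities of networks for sorting and for switching. *J. ACM* 22, 1975.
- [Nef94] C. A. Neff. Specified precision polynomial root isolation is in NC. *J. Comput. Syst. Sci.* 48, 1994.
- [New64] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11, 1964.
- [NR96] C. A. Neff, J. H. Reif. An efficient algorithm for the complex roots problem. *J. Complexity* 12, 1996.
- [Ope26] OpenAI. Existential–universal real sentences in the counting hierarchy. Preprint, github.com/openai/math, 2026.
- [Pan02] V. Y. Pan. Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding. *J. Symbolic Comput.* 33, 2002.
- [Rob80] J. D. Roberts. Linear model reduction and solution of the algebraic Riccati equation by use of the sign function. *Internat. J. Control* 32, 1980.
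- [Sch82] A. Schönhage. The fundamental theorem of algebra in terms of computational complexity. Technical report, Tübingen, 1982.

## Appendix A: Supplementary Proof for Section 6

**Roadmap.** We prove Theorem 6.2 by cylindrical decomposition [Col75]. Section A.1 determines signs on grids of algebraic numbers. Section A.2 gives a projection step that uses only Lemma 4.3. Section A.3 restricts the quantifiers to a grid.

For a nonzero univariate polynomial $q$, let $Z(q)$ be its set of real roots, indexed in increasing order.

### A.1 Computing Signs on Algebraic Grids in $\mathsf{TC}^0$

**Lemma A.1.** Fix $k$. Given monic nonconstant $q_1,\dots,q_k\in\mathbb Q[y]$ and $P\in\mathbb Q[x_1,\dots,x_k]$, the signs of $P$ on $Z(q_1)\times\dots\times Z(q_k)$ can be computed in $\mathsf{TC}^0$.

*Proof.* Apply Lemma 4.3 $k$ times to compute $V(u)=\prod_a(u-P(a))\in\mathbb Q[u]$. Here $a$ ranges over all tuples of complex roots of $q_1,\dots,q_k$. Remove from $V$ the largest power of $u$ that divides it, clear denominators, and apply Cauchy's bound to the reversed polynomial. This gives a polynomially bounded integer $h$ such that every nonzero $P(a)$ has modulus at least $2^{-h}$.

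The grid lies in a box of radius $2^{\mathrm{poly}}$, and $P$ has Lipschitz constant $2^{\mathrm{poly}}$ on the unit neighborhood of this box. By Corollary 6.1 with polynomial precision, we can therefore evaluate $P$ at every grid point with error below $2^{-h-1}$. These values determine the signs, including zero. ∎

### A.2 Computing a Projection in $\mathsf{TC}^0$

Let $\mathcal P\subset\mathbb Q[x,y]$ be finite, where $x=(x_1,\dots,x_{j-1})$. A *truncation* of $P=\sum_lc_l(x)y^l$ is a polynomial $F=\sum_{l\le d}c_ly^l$ with $1\le d\le\deg_yP$. Put
$$c_F=c_d,\qquad F^*=y^d+\sum_{l<d}c_l\,c_d^{\,d-1-l}y^l .$$
Where $c_F(x)\ne0$, the roots of $F^*$ are those of $F$ multiplied by $c_F(x)$.

For truncations $F,G$ of members of $\mathcal P$, possibly equal, define
$$T_{F,G}(x,t)=\prod_{\alpha,\beta}(t+c_G\alpha-c_F\beta),$$
where $\alpha$ and $\beta$ range over the roots of $F^*$ and $G^*$. Where $c_Fc_G\ne0$, the order of vanishing of $T_{F,G}$ at $t=0$ is
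$$\sum_{\gamma\in\mathbb C}\mathrm{mult}_F(\gamma)\,\mathrm{mult}_G(\gamma). \tag{2}$$

Let $\mathrm{Proj}(\mathcal P)\subset\mathbb Q[x]$ consist of the coefficients in $y$ of all $P\in\mathcal P$ and the coefficients in $t$ of all $T_{F,G}$. For fixed $j$, two applications of Lemma 4.3 compute each $T_{F,G}$. So $\mathrm{Proj}$ is in $\mathsf{TC}^0$.

**Lemma A.2.** Let $C\subseteq\mathbb R^{j-1}$ be connected, and suppose every member of $\mathrm{Proj}(\mathcal P)$ has constant sign on $C$. Then there are continuous functions $\xi_1<\dots<\xi_h$ on $C$, with $h\ge0$, such that:

- **Part 1.** For $x\in C$, the numbers $\xi_l(x)$ are exactly the real roots of the nonzero polynomials $P(x,\cdot)$, $P\in\mathcal P$.
- **Part 2.** The graphs of the $\xi_l$, and the bands into which they cut $C\times\mathbb R$, are connected. Every $P\in\mathcal P$ has constant sign on each of them.

*Proof.* The coefficients of each $P$ have constant signs on $C$. Hence $P(x,\cdot)$ is either zero throughout $C$ or has constant degree there. If this degree is positive, $P$ agrees over $C$ with a truncation $F$ whose leading coefficient never vanishes on $C$. Its multiset of complex roots then varies continuously. For any two such truncations, the quantity (2) is constant on $C$.

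Fix $x^0\in C$ and let $x\in C$ be close to it. Take $G=F$ in (2). The $m$ roots near an $m$-fold root of $F(x^0,\cdot)$ contribute at most $m^2$, with equality only if they coincide. Since the total is constant, no root splits.

Now take any $F,G$. A common root at $x^0$ with multiplicities $m,m'$ contributes $mm'$ at $x$ if it remains common, and $0$ otherwise. Roots that are distinct at $x^0$ remain distinct. Since the total is constant, every common root remains common.

Near $x^0$, the distinct roots of the whole family are thus continuous functions with pairwise different values, and each belongs to a fixed set of polynomials. A nonreal root stays nonreal. A real root stays real, since otherwise it would split into a conjugate pair. So the number of real roots is locally constant, as is the set of polynomials vanishing at the $l$-th one. Since $C$ is connected, both are constant. This proves Part 1.

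Each graph is homeomorphic to $C$, and each band to $C\times\mathbb R$. On each of these connected sets, a member of $\mathcal P$ vanishes everywhere or nowhere. This proves Part 2. ∎

### A.3 Proof of Theorem 6.2

**Step 1: Cells.** Let $\mathcal P_k$ be the set of polynomials in $\Phi$, and compute $\mathcal P_{j-1}=\mathrm{Proj}(\mathcal P_j)$ for $j=k,\dots,1$. Starting from the point $\mathbb R^0$, Lemma A.2 partitions each $\mathbb R^j$ into connected cells on which the members of $\mathcal P_j$ have constant signs. These cells are the graphs and bands over the cells of $\mathbb R^{j-1}$. They are used only in the analysis.

Let $\Psi_j(x_1,\dots,x_j)$ be the formula $Q_{j+1}x_{j+1}\cdots Q_kx_k\,\Phi$. Every vertical line over a cell meets all cells above that cell. By downward induction on $j$, the truth value of $\Psi_j$ is therefore constant on each cell of $\mathbb R^j$.

**Step 2: A grid of sample points.** We construct monic polynomials $q_1,\dots,q_k\in\mathbb Q[y]$ in order. Given $q_1,\dots,q_{j-1}$, use Lemmas 3.3 and 4.3 to compute
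$$W_j(y,u)=\prod_{P\in\mathcal P_j}\ \prod_a\big(u+P(a,y)\big).$$
Here $a$ ranges over the tuples of complex roots of $q_1,\dots,q_{j-1}$. For $j=1$ there is only the empty tuple.

Let $v_j(y)$ be the lowest nonzero coefficient of $W_j$ as a polynomial in $u$. It is the product of those $P(a,y)$ that are not the zero polynomial. By Cauchy's bound, compute a positive integer $H_j$ larger than the modulus of every root of $v_j$. Put $g_j=(y^2-H_j^2)v_j$, and let $q_j$ be the monic scalar multiple of $g_jg_j'$.

The set $Z(q_j)$ contains all real roots of $v_j$ and the points $\pm H_j$. By Rolle's theorem, it also contains a point strictly between any two distinct real roots of $v_j$. Now let $a\in Z(q_1)\times\dots\times Z(q_{j-1})$. By Part 1 of Lemma A.2, the set $\{a\}\times Z(q_j)$ meets every cell above the cell of $a$.

**Step 3: Evaluation.** By Steps 1 and 2, restricting $Q_jx_j$ to $Z(q_j)$ does not change the value of $\Psi_{j-1}$ at any grid point. By downward induction, all $k$ quantifiers may be restricted in this way.

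The grid has polynomially many points. Lemma A.1 gives the signs of all input polynomials on it. Two layers of AND and OR gates then evaluate $\Phi$, and $k$ further layers evaluate the quantifiers. Since $k$ is fixed, the whole procedure is a composition of a constant number of $\mathsf{TC}^0$ functions. ∎
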